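# Likelihood of Catastrophe under Exact and Tolerant Exams

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent can care about every attribute that humans care about, agree with humans on every tested state, and still be catastrophic. We ask whether such agents are typical. We draw a value function uniformly from the increasing functions of $n$ attributes that pass an exam on $m$ random states, and we find the law of the state it selects in a finely divided world. If the exam demands exact answers, this law converges as $m\to\infty$ to an explicit distribution on the Pareto frontier with density inversely proportional to human regret, provided that this density is integrable. Otherwise it concentrates on the human optimum. When human value has a smooth peak at the top of the scale, the probability of catastrophe is of order $m^{-1/4}$ for two attributes and $1/\log m$ for three. For four or more it does not tend to zero. With a small fixed tolerance $\alpha>0$, it is eventually of order $m^{-1/n}\alpha^{-(n-1)/2}$ for every $n\ge2$, so the more lenient exam is safer.

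## 1 Introduction

We have two basic ways to tell an AI system what we want. We can name the things we care about, and we can grade examples. Naming them does not say how they should be traded against each other. Grading says nothing about the situations that were never graded. It is reasonable to hope that each method covers the weakness of the other.

Cross, Cymbalista, Harwood and Faustino [5] model the two methods separately. Their *tradeoff proxies* increase in every attribute of human value, and their *C-proxies* agree with human value, up to a tolerance, on most of a sampling distribution. Both classes can contain catastrophic functions. These are existence results. The authors leave the likelihood of catastrophe open, and they expect natural proxies to be well aligned once the proxy condition is strong.

In this paper we impose both kinds of condition and ask: **where does a typical tradeoff proxy send the world after passing a long exam?** There is good reason for optimism. An increasing function is trapped between its values at nearby tested states, so it must be close to human value everywhere except in a thin layer along the boundary of the feasible region.

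Optimization takes place inside that layer, however. We show that its parts compete for the optimum with weights equal to their volume divided by their regret. A longer exam thins all parts by the same factor, and the factor cancels. Whether exact grading eventually works therefore depends on whether one integral diverges. For a smooth peak, it diverges only when there are at most three attributes.

### 1.1 Section Rundown

Section 3 defines exams and random proxies. Section 4 gives two-sided bounds on the law of the selected state in any finite world. Section 5 finds the limiting law for exact exams under a smooth resource constraint. Section 6 determines the probability of catastrophe up to constants, jointly in the length and the tolerance of the exam. The theorems are proved in the appendix.

## 2 Related Work

The attribute model comes from Zhuang and Hadfield-Menell [13]. Cross et al. [5] prove that a bounded feasible region admits an $\eta$-catastrophic tradeoff proxy exactly when some point of its Pareto frontier has human value at most $\eta$. Kwa, Thomas and Garriga-Alonso [8] relate overoptimization to the tails of the reward error. Marklund, Infanger and Van Roy [9] give a lower bound on the information a safe proxy must carry, when true rewards are independent across outcomes or across cells of a partition. In our setting human value is fixed and smooth, and the agent generalizes through monotonicity.

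Amarilli, Amsterdamer, Milo and Senellart [1] studied the uniform law on increasing functions with some values prescribed. They showed that computing expected values under it is #P-hard, and they solved the case of trees. With no prescribed values, the maximizer is the top element of a random linear extension. For Young diagrams its law is given by the hook walk [6], and for staircases it has a semicircular limit [2]. We know of no earlier limit law for the maximizer in the presence of data.

Statisticians know that monotone regression can "spike" at the boundary of the data [12]. In our setting the question is which of many competing spikes is highest.

We borrow two tools. One is Stanley's transfer map [11], in a form close to the marked version of Ardila, Bliem and Salazar [3]. The other is the asymptotic size of the region left undominated by a random sample, known from the theory of the free disposal hull [7, 10]. We prove the versions we need.

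## 3 Alignment Scenario

We identify a state with its vector of $n\ge2$ attributes and write $x\preceq y$ when $x_i\le y_i$ for all $i$. The world is a finite set $X\subset\mathbb R^n$. As in the finite framework of [5], humans and the agent share the value scale $[0,1]$. The human value function $f:X\to[0,1]$ is strictly increasing, and we call $r=1-f$ the **regret**.

In [5], a value function $g$ is **$\eta$-catastrophic** if
$$\limsup_{k\to\infty}\mathbb E_{\Omega_k(g,p)}[f]\le\eta$$
for every optimizer $\Omega$ and initial distribution $p$. We need only one property of optimizers: in a finite world, $\Omega_k(g,p)$ concentrates on the maximizers of $g$ as the optimizing power $k$ grows.

**Definition 3.1.** An **exam** is a nonempty set $T\subset X$ of test states together with a tolerance $\alpha\ge0$. A function $g$ **passes** if $|g(t)-f(t)|\le\alpha$ for all $t\in T$. We assume that $0<f<1$ on $T$ and that no test state is maximal in $X$.

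**Definition 3.2.** The **random proxy** $g$ is uniformly distributed on the polytope of nondecreasing functions $X\to[0,1]$ that pass. Volume is taken in $\mathbb R^X$ if $\alpha>0$ and in $\mathbb R^{X\setminus T}$ if $\alpha=0$.

Equivalently, the states receive independent uniform values, and training conditions on its two guarantees. The polytope has positive volume, because moving any values of $f$ equal to $0$ or $1$ slightly inward gives an interior point.

**Proposition 3.1.** *Almost surely, $g$ has a unique maximizer $Y$, and $g$ is a tradeoff proxy: it extends to a continuous strictly increasing function on $\mathbb R^n$. It is $\eta$-catastrophic if and only if $f(Y)\le\eta$.*

*Proof.* Ties involving an untested state have probability zero, as do ties between comparable test states. So $g$ is strictly increasing and has a unique maximizer, on which every optimizer concentrates. For small $\gamma>0$ and large $K$, an extension is
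$$V(s)=\gamma\sum_i s_i+\max_{x\in X}\Big[g(x)-\gamma\sum_i x_i-K\sum_i(x_i-s_i)_+\Big].\qquad\square$$

We call $Y$ the **outcome**.

## 4 Finite Framework

This framework allows any finite world and any exam. We bound the law of the outcome by weighted counts of states.

### 4.1 Instantiation

An **up-set** is a set that contains every state above any of its members. For a state $y$ and a set of states $B$, write
$${\uparrow}y=\{x\in X:x\succeq y\},\qquad B^-=\{y:{\uparrow}y\subseteq B\},\qquad B^+=\{y:{\uparrow}y\cap B\ne\emptyset\}.$$

A nondecreasing $g:X\to[0,1]$ passes exactly when $\ell\le1-g\le u$, where
$$\ell(y)=\max\big(\{0\}\cup\{r(t)-\alpha:t\in T,\ t\succeq y\}\big),$$
$$u(y)=\min\big(\{1\}\cup\{r(t)+\alpha:t\in T,\ t\preceq y\}\big).$$

The **free states** $F=\{\ell=0\}$ form an up-set. They are the states that the exam allows the agent to rate as perfect. For $0<\varepsilon<1/2$ we also use the larger set $W=\{\ell\le(1-\varepsilon)r\}$, and we put $r_T=\min_T r>0$.

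**Definition 4.1.** A pair $(A,v)$ is **admissible** if $A\subseteq F$ is an up-set and $v$ is a positive function such that $u(x)\le v(y)$ whenever $x\preceq y$ both lie in $A$.

### 4.2 Probability of Catastrophic Proxies

**Theorem 4.1.** *Let $(A,v)$ be admissible with $A\neq\emptyset$, and define*
$$a(B)=\sum_{y\in A\cap B^-}\frac1{v(y)},\qquad b(B)=\frac1{1-2\varepsilon}\sum_{y\in W\cap B^+}\frac1{\max(r(y),r_T)},\qquad \Delta=e^{-\varepsilon r_Ta(X)}.$$
*Then for every $B\subseteq X$,*
$$(1-\Delta)\frac{a(B)}{b(X)}\le\Pr[Y\in B]\le\frac{b(B)}{a(X)}+\Delta.$$

Taking $B=\{f\le\eta\}$ bounds the probability of catastrophe. The proof is in Appendix A.1.

### 4.3 Discussion

When the exam is exact and thorough, $W$ is close to $F$ and $v$ can be taken close to $r$. Both bounds then give each free state $y$ a weight of about $1/r(y)$, credited to the maximal states above it. The order relations among the free states may be very complicated, but they affect only where above $y$ this weight lands.

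### 4.4 Example

Let $X$ consist of many mutually incomparable pairs $t_j\prec y_j$. Each $t_j$ is tested exactly, and $y_j$ is a negligible improvement on it. Give half the pairs regret about $0.1$ and half about $0.9$. The variables $1-g(y_j)$ are independent and uniform on $[0,r(t_j)]$. A bad pair therefore wins with probability about
$$\frac{1/0.9}{1/0.1+1/0.9}=\frac1{10}.$$
Theorem 4.1 shows that this calculation survives the dependence created by a general order.

## 5 Exact Framework

This framework models a world with a smooth resource constraint and far more states than can be tested. We find the limiting law of the outcome when $\alpha=0$.

### 5.1 Instantiation

Let $G:\mathbb R^n\to\mathbb R$ be a $C^1$ cost function with positive partial derivatives and $G(0)<1$. Suppose that the feasible region
$$S=\{s\in[0,\infty)^n:G(s)\le1\}$$
is bounded. Its Pareto frontier is $\Xi=\{s\in S:G(s)=1\}$, with surface measure $\sigma$ and unit normal $\nu=\nabla G/|\nabla G|$. Human value $f:S\to[0,1]$ is $C^1$ on a neighborhood of $S$ and has positive partial derivatives on $S$.

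Let $\rho$ and $q$ be continuous positive probability densities on $S$. Let $X_N\subset S$ be any sequence of sets, of sizes $N\to\infty$, whose empirical measures converge weakly to $\rho(s)\,ds$. Grids and typical random samples are examples.

The exam $T$ consists of $m$ independent samples from $q$, and the world is $X=X_N\cup T$. We let $N\to\infty$ first. Almost surely $T$ lies in the interior of $S$, so the assumptions of Definition 3.1 hold for large $N$. Open sets, closed sets and boundaries of subsets of $S$ are taken relative to $S$.

### 5.2 Probability of Catastrophic Proxies

**Theorem 5.1.** *Let $\alpha=0$.*

*(a) Suppose $\int_\Xi d\sigma/r<\infty$, and let $\pi$ be the probability measure on $\Xi$ given by*
$$d\pi(s)\ \propto\ \frac{\rho(s)}{1-f(s)}\left(\frac{\nu_1(s)\cdots\nu_n(s)}{q(s)}\right)^{1/n}d\sigma(s).$$
*For every Borel set $B\subseteq S$ with $\pi(\partial B)=0$,*
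$$\limsup_{N\to\infty}\big|\Pr[Y\in B\mid T]-\pi(B)\big|\longrightarrow0\quad\text{in probability as }m\to\infty.$$

*(b) Suppose $\int_\Xi d\sigma/r=\infty$. For every $\eta<1$,*
$$\limsup_{N\to\infty}\Pr[f(Y)\le\eta\mid T]\longrightarrow0\quad\text{in probability as }m\to\infty.$$

The proof is in Appendix A.2.

We say that $f$ has a **smooth peak** if $r(s)\asymp|s-s^*|^2$ on $\Xi$ for some $s^*\in\Xi$ with positive coordinates. Here $\asymp$ means equality up to constant factors.

**Corollary 5.1.** *Suppose $f$ has a smooth peak and $\min_\Xi f<\eta<1$. Exact exams drive the probability of an $\eta$-catastrophic proxy to zero if and only if $n\le3$.*

*Proof.* The integral converges exactly when $\int_0^1x^{n-2}x^{-2}\,dx$ does, that is, when $n\ge4$. In that case choose $\eta'\in(\min_\Xi f,\eta)$ with $\pi(f=\eta')=0$. Then $\pi(f\le\eta')>0$, since $\pi$ has full support on $\Xi$. $\square$

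### 5.3 Discussion

Every proxy that passes a long exam is accurate. With high probability, each cube of side $\zeta=m^{-1/(2n)}$ in $S$ contains a test state (see the proof of Lemma A.4). Monotonicity then gives $|g-f|\le\alpha+O(\zeta)$ outside a region of volume $O(\zeta)$. Long exact exams thus enforce the C-proxy inequality of [5] with arbitrarily small parameters. Even so, in case (a), every $\eta$ above the existence threshold $\min_\Xi f$ of [5] has a catastrophe probability bounded away from zero.

The exam enters $\pi$ only through $q^{-1/n}$. Halving the relative weight of a region requires testing it $2^n$ times as densely. Adding test density only where $f>\eta$, on a set that meets the frontier, *increases* the limiting risk, because it lowers the weight of the good states.

### 5.4 Example

An agent divides a budget among $n$ goods, so $G(s)=\sum_i s_i$. Let $\rho$ and $q$ be uniform, and let
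$$f(s)=s_1+\lambda(s_2+\dots+s_n),\qquad0<\lambda<1.$$
On the frontier $r=(1-\lambda)w$, where $w=1-s_1$ is the misspent share of the budget. Under surface measure, $w$ has density proportional to $w^{n-2}$. So for $n\ge3$ its density under $\pi$ is $(n-2)w^{n-3}$, and the probability of catastrophe tends to
$$1-\left(\frac{1-\eta}{1-\lambda}\right)^{n-2},\qquad\lambda\le\eta<1.$$
With three goods, an agent that has answered arbitrarily many questions exactly misspends a uniformly random share of the budget.

## 6 Tolerant Framework

We now allow $\alpha>0$ and determine the size of the risk.

### 6.1 Instantiation

We keep the setting of Section 5.1. We say that $f$ has **peak exponent** $\kappa>0$ if
$$\sigma\{s\in\Xi:r(s)\le\delta\}\asymp\delta^\kappa\qquad(0<\delta\le1).$$
A smooth peak has $\kappa=(n-1)/2$. The function in Section 5.4 has $\kappa=n-1$. Write $\tau=m^{-1/n}$ for the spacing of the test states.

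### 6.2 Probability of Catastrophic Proxies

**Theorem 6.1.** *Suppose $f$ has peak exponent $\kappa$ and $\min_\Xi f<\eta<1$. Define*
$$R=\begin{cases}\tau/(\alpha+\tau)^\kappa&\text{if }\kappa<1,\\ \tau/(\alpha+\tau\log m)&\text{if }\kappa=1,\\ \tau/(\alpha^\kappa+\tau)&\text{if }\kappa>1.\end{cases}$$
*There are $c,C,m_0>0$, depending only on $G,f,\rho,q,\eta$, such that for all $m\ge m_0$ and $0\le\alpha\le(1-\eta)/8$,*
$$cR\le\liminf_{N\to\infty}\Pr[f(Y)\le\eta]\le\limsup_{N\to\infty}\Pr[f(Y)\le\eta]\le CR.$$
*The probability is over both the exam and the proxy.*

The proof is in Appendix A.3.

### 6.3 Discussion

In all three cases $R$ decreases with $\alpha$. An exact answer at an excellent state holds the agent's value there strictly below $1$. A tolerance frees all of $\{r\le\alpha\}$, and this set gains weight of order $\alpha^\kappa$. The bad states remain free only in a layer of thickness about $\tau$, so their weight keeps the same order.

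An existence theorem cannot detect this effect, since every proxy that passes the exact exam also passes the tolerant one.

### 6.4 Example

For a smooth peak, the probability of catastrophe has the following orders as $m\to\infty$.

| Attributes | Exact exam | Fixed tolerance $\alpha>0$ |
|---|---|---|
| $2$ | $m^{-1/4}$ | $m^{-1/2}\alpha^{-1/2}$ |
| $3$ | $1/\log m$ | $m^{-1/3}\alpha^{-1}$ |
| $n\ge4$ | $1$ | $m^{-1/n}\alpha^{-(n-1)/2}$ |

Suppose $n\ge4$ and the researchers tighten the tolerance as they lengthen the exam. The risk then vanishes if and only if $\alpha\,m^{2/(n(n-1))}\to\infty$.

## 7 Discussion

Monotonicity and grading together force a proxy to be accurate on nearly all states. Whether they make a typical proxy safe to optimize depends on the shape of the human optimum and on how much freedom the exam leaves near it.

Our prior describes training that enforces its two guarantees and has no other bias. The uniform marginal is inessential for Theorem 5.1. If the prior values are independent with distribution function $\Psi$ and a continuous positive density, applying $\Psi$ reduces the problem to ours with $f$ replaced by $\Psi\circ f$. For Gaussian values $\Psi\circ f$ stays away from $1$, so case (a) holds for every $n\ge2$. Placing the human optimum at the top of the scale is thus the favorable case.

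We make no claim about priors that favor smooth functions, or about exams chosen after inspecting the agent. Either could behave differently, because either can constrain the agent inside the layer that random tests miss.

## Appendix A Proofs of Results

### A.1 Finite Framework Proofs

The first lemma measures the volume lost when a lower constraint is raised.

**Lemma A.1.** *Let $P$ be a finite poset. Let $h$ be uniform on the set of nonincreasing functions on $P$ with $\underline h\le h\le\overline h$, where $\underline h\ge0$ and the set has positive volume. Let $D$ be a set of maximal elements on which $\underline h=0$.*

*(i) Suppose $w(y)\le\overline h(x)$ whenever $x\preceq y$. Let $P_1$ be the set of elements lying weakly below some member of $D$. For $0<\theta<\min w$,*
$$\Pr[h\ge\theta\text{ on }D]\ge\prod_{y\in P_1}\big(1-\theta/w(y)\big).$$

*(ii) Suppose $\underline h\equiv0$ and $v(y)\ge\overline h(x)$ whenever $x\preceq y$. Let $P_2$ be the set of $y$ such that every maximal element weakly above $y$ lies in $D$. For $0<\theta<\min v$,*
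$$\Pr[h\ge\theta\text{ on }D]\le\prod_{y\in P_2}\big(1-\theta/v(y)\big).$$

*Proof.* Put $\underline h_\theta=\underline h+\theta\mathbf 1_D$ and apply the transfer map
$$z(x)=h(x)-\max\big(\{\underline h_\theta(x)\}\cup\{h(y):y\succ x\}\big).$$
This is a bijection from the nonincreasing functions $h\ge\underline h_\theta$ onto $[0,\infty)^P$. It preserves volume, because it shifts each coordinate by a function of the coordinates above it. By induction from the top, its inverse is
$$h(x)=\max_{x=x_1\prec\dots\prec x_j}\big[z(x_1)+\dots+z(x_j)+\underline h_\theta(x_j)\big].$$
The probability in question is therefore $|Z_\theta|/|Z_0|$, where $Z_\theta$ consists of the $z\ge0$ satisfying
$$z(x_1)+\dots+z(x_j)\le\overline h(x_1)-\underline h(x_j)-\theta\mathbf 1_D(x_j)$$
for every chain $x_1\prec\dots\prec x_j$.

(i) Multiply $z(y)$ by $1-\theta/w(y)$ for each $y\in P_1$. A chain ending in $D$ lies in $P_1$, and each of its factors is at most $1-\theta/\overline h(x_1)$. Its new sum is thus at most $\overline h(x_1)-\theta$. The sums of other chains do not increase. So this linear map sends $Z_0$ into $Z_\theta$, and its determinant gives the bound.

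(ii) Divide $z(y)$ by $1-\theta/v(y)$ for each $y\in P_2$. We claim that this sends $Z_\theta$ into $Z_0$. Since $\underline h\equiv0$, it suffices to check chains ending at a maximal element. If that element is not in $D$, the chain avoids $P_2$ and its sum is unchanged. Otherwise let $v_0\ge\overline h(x_1)$ be the minimum of $v$ on the chain. The new sum is at most
$$\frac{\overline h(x_1)-\theta}{1-\theta/v_0}\le\overline h(x_1).$$
Again the determinant gives the bound. $\square$

**Proof of Theorem 4.1.** Let $h=1-g$ and $M=\min h$. Let $D$ be the set of maximal states of $X$ that lie in $B$. The measure $\Pr[Y\in B,\ M\in d\xi]$ has a density $\phi_B$, and for almost every $\xi$,
$$\phi_B(\xi)=\lim_{\theta\downarrow0}\theta^{-1}\Pr\big[M\ge\xi,\ \min_Dh<\xi+\theta\big].\tag{1}$$
Indeed, the event in (1) differs from $\{Y\in B,\ \xi\le M<\xi+\theta\}$ only when two maximal states have $h$-values in $[\xi,\xi+\theta)$. Maximal states are untested, so this has probability $O(\theta^2)$.

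Fix $0\le\xi\le\varepsilon r_T$ with $\Pr[M\ge\xi]>0$. We bound (1) by conditioning in two ways. If $\alpha=0$, neither $W$ nor $A$ contains a test state, so the coordinates left random are always full-dimensional.

*Upper bound.* Condition on $M\ge\xi$ and on $h$ outside $W$. On $W$, the function $h-\xi$ is then uniform on a set of the form in Lemma A.1. Its lower constraint vanishes on $D\subseteq W$, and its upper constraint is
$$\overline h(x)=\min\big(\{u(x)\}\cup\{h(x'):x'\prec x,\ x'\notin W\}\big)-\xi.$$
We have $u(x)\ge\max(r(x),r_T)$. If $x'\prec x$ and $x'\notin W$, then $\ell(x')>0$, so $x'$ lies weakly below a test state and $r(x')\ge r_T$. Hence
$$h(x')\ge\ell(x')>(1-\varepsilon)r(x')\ge(1-\varepsilon)\max(r(x),r_T).$$
Since $r$ is decreasing, part (i) applies with $w=(1-2\varepsilon)\max(r,r_T)$. The conditional probability that $\min_Dh<\xi+\theta$ is at most $\theta\,b(B)$.

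*Lower bound.* Condition instead on $M\ge\xi$ and on $h$ outside $A$. Since $A$ is an up-set of free states, the lower constraint on $h-\xi$ vanishes throughout $A$. The upper constraint is at most $u$. Part (ii) applies to $D\cap A$, with $P_2\supseteq A\cap B^-$. The conditional probability is at least
$$1-\prod_{y\in A\cap B^-}\big(1-\theta/v(y)\big)=\theta\,a(B)+O(\theta^2).$$

Neither bound depends on the conditioned values. Averaging, we find for almost every $\xi\in[0,\varepsilon r_T]$ that
$$a(B)\Pr[M\ge\xi]\le\phi_B(\xi)\le b(B)\Pr[M\ge\xi].$$
Now $\phi_X$ is the density of $M$, so the case $B=X$ gives $\Pr[M\ge\varepsilon r_T]\le\Delta$. On the same interval,
$$\frac{a(B)}{b(X)}\,\phi_X\le\phi_B\le\frac{b(B)}{a(X)}\,\phi_X.$$
Integrating over $[0,\varepsilon r_T]$ proves the theorem. $\square$

### A.2 Exact Framework Proofs

The lemmas in this subsection allow any $\alpha\ge0$. The positive constants $c,C$ may change from line to line and may depend on $\varepsilon$. They do not depend on $m$, $N$ or $\alpha$. All cubes are axis-parallel.

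Write each nonzero $y\in S$ uniquely as $y=(1-d)s$, with $s\in\Xi$ and **depth** $d\in[0,1)$. In these coordinates, volume has density $(1-d)^{n-1}\,s\cdot\nu(s)$ with respect to $\sigma\times\text{Lebesgue}$, and $s\cdot\nu(s)\asymp1$.

The segment between two comparable points of $S$ lies in $S$. Integrating $\nabla G$ and $\nabla f$ along it gives
$$G(x)-G(y)\asymp|x-y|\asymp r(y)-r(x)\qquad(y\preceq x).\tag{2}$$
In particular $1-G(y)\asymp d$ and $r(y)-r(s)\asymp d$. From now on ${\uparrow}y$, $B^\pm$, $\ell$, $u$, $F$ and $W$ are defined in $S$, by the formulas of Section 4.1. By (2) and the local Lipschitz property of $G$,
$$y+[0,cd]^n\subseteq{\uparrow}y\subseteq y+[0,Cd]^n.\tag{3}$$

Call an admissible pair $(A,v)$ in $S$ **regular** if $\partial A$ has volume zero and $v$ is continuous on $S$. For such a pair, define
$$\mathsf a(B)=\int_{A\cap B^-}\frac\rho v,\qquad\mathsf b(B)=\frac1{1-2\varepsilon}\int_{W\cap B^+}\frac\rho r.$$

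**Lemma A.2.** *Fix $T$ in the interior of $S$ and a regular pair with $\mathsf a(S)>0$. Then*
$$\liminf_{N\to\infty}\Pr[Y\in B\mid T]\ge\frac{\mathsf a(B)}{\mathsf b(S)}\quad\text{for open }B,$$
$$\limsup_{N\to\infty}\Pr[Y\in B\mid T]\le\frac{\mathsf b(B)}{\mathsf a(S)}\quad\text{for closed }B.$$

*Proof.* Apply Theorem 4.1 with $A\cap X$. Computing $B^\pm$ in $S$ instead of $X$ can only decrease $a(B)$ and increase $b(B)$.

By compactness, $B^+$ is closed when $B$ is closed, and $B^-$ is open when $B$ is open. Also, $\ell$ is locally constant outside finitely many hyperplanes. So the summand defining $b$, extended by zero, is bounded and almost everywhere upper semicontinuous. The summand defining $a$ is bounded and almost everywhere lower semicontinuous.

The portmanteau theorem gives $\limsup b(B)/N\le\mathsf b(B)$ for closed $B$ and $\liminf a(B)/N\ge\mathsf a(B)$ for open $B$. Both apply to $B=S$, and the second shows that $\Delta\to0$. $\square$

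Let $\Lambda=\{y\in S:{\uparrow}y\cap T=\emptyset\}$ be the undominated layer. It is an up-set contained in $F$. Define a measure on $\Xi$ by
$$d\mu=\Gamma(1+1/n)\,\rho\,\big(n!\,\nu_1\cdots\nu_n/q\big)^{1/n}\,d\sigma.$$

**Lemma A.3.** *For bounded Borel $\psi\ge0$,*
$$\operatorname{Var}\int_\Lambda\psi\rho\le C\|\psi\|_\infty^2\,\tau^{n+1}.$$
*If $\psi$ is also continuous, then $\tau^{-1}\int_\Lambda\psi\rho\to\int\psi\,d\mu$ in $L^2$ as $m\to\infty$.*

*Proof.* By (3),
$$\Pr[y\in\Lambda]=(1-q({\uparrow}y))^m\le e^{-c(d/\tau)^n}.$$
If ${\uparrow}y$ and ${\uparrow}y'$ are disjoint, the events $y\in\Lambda$ and $y'\in\Lambda$ have nonpositive covariance. Otherwise $|y-y'|\le Cd$, where $y$ is the deeper point. So the variance is at most
$$C\|\psi\|_\infty^2\int_Sd^ne^{-c(d/\tau)^n}\,dy\le C\|\psi\|_\infty^2\tau^{n+1}.$$

Fix $s$ and let $d\to0$. The sets $({\uparrow}y-y)/d$ are uniformly bounded. Their indicators converge almost everywhere to that of the simplex $\{z\ge0:\nu\cdot z\le\nu\cdot s\}$. Putting $d=\tau\omega$, we obtain
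$$\Pr[y\in\Lambda]\to\exp\left(-\frac{q(s)(s\cdot\nu)^n\,\omega^n}{n!\,\nu_1\cdots\nu_n}\right).$$
Multiply by $\psi\rho$ and the volume density, and integrate in $(s,\omega)$. By dominated convergence, the mean of $\tau^{-1}\int_\Lambda\psi\rho$ tends to $\int\psi\,d\mu$. Its variance is $O(\tau^{n-1})$. $\square$

**Lemma A.4.** *Let $\zeta=\sqrt\tau$.*

*(i) If $r(y)\ge2\alpha/\varepsilon$, then $\Pr[y\in W]\le e^{-c(d/\tau)^n}$.*

*(ii) There are a constant $C_1>0$ and an event $\mathcal E$ of probability at least $1-C\tau$ on which*
$$A_1=\Lambda\cap[\zeta,\infty)^n,\qquad v_1=r+\alpha+C_1\zeta$$
*is a regular pair.*

*(iii) Let $B$ be open, and let $\psi:S\to[0,1]$ be continuous with compact support in $B\cap(0,\infty)^n$. For large $m$, on $\mathcal E$, this pair satisfies $\mathsf a(B)\ge\int_\Lambda\psi\rho/v_1$.*

*Proof.* (i) We have $r(y)\ge cd$. For a small constant $c'$, every $t\in y+[0,c'd]^n$ therefore lies in $S$ and has $r(t)>(1-\varepsilon/2)r(y)$. A test state in this cube forces $\ell(y)>(1-\varepsilon)r(y)$. The cube has $q$-measure at least $cd^n$.

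(ii) Let $\mathcal E$ be the event that each cell of the grid of mesh $\zeta/2$ that lies in $S$ contains a test state. It fails with probability at most $C\sqrt m\,e^{-c\sqrt m}\le C\tau$. On $\mathcal E$, every cube of side $\zeta$ in $S$ contains a test state. By (3), every $x\in\Lambda$ then has $\operatorname{diam}{\uparrow}x\le C\zeta$.

Let $x\preceq y$ lie in $A_1$. The cube $x-[0,\zeta]^n$ lies in $S$ and so contains a test state. Hence
$$u(x)\le r(x)+\alpha+C\zeta\le r(y)+\alpha+C_1\zeta.$$
The boundary of $A_1$ lies in finitely many hyperplanes.

(iii) For large $m$, the diameter bound gives $\Lambda\cap\operatorname{supp}\psi\subseteq A_1\cap B^-$. $\square$

**Proof of Theorem 5.1.** We use the pair $(A_1,v_1)$, and set $\mathsf a=0$ outside $\mathcal E$. Let $B$ be open, let $\psi$ be as in Lemma A.4(iii), and fix $\gamma>0$. For large $m$ we have $v_1\le r+\gamma$. By Lemma A.3, $\mathsf a(B)/\tau$ is then bounded below by a quantity converging in probability to $\int\psi\,d\mu/(r+\gamma)$.

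The coordinate hyperplanes are $\mu$-null. Letting $\gamma$ decrease and $\psi$ increase, monotone convergence gives
$$\Pr[\mathsf a(B)\ge K\tau]\to1\qquad\text{for every }K<\int_Bd\mu/r.\tag{4}$$

(a) Put $I=\int d\mu/r<\infty$. Then $r(s)>0$ for almost every $s\in\Xi$. For such $s$ and small enough $d$, every point of ${\uparrow}y$ has regret greater than $(1-\varepsilon)r(y)$. In that range, $y\in W$ if and only if $y\in\Lambda$.

Repeat the computation of the mean in Lemma A.3. Lemma A.4(i) supplies the integrable majorant $Ce^{-c\omega^n}/r(s)$, so
$$\mathbb E\Big[\tau^{-1}\int_W\rho/r\Big]\to I.$$
The variable in brackets dominates $\tau^{-1}\int_\Lambda\rho/(r+\gamma)$. The latter converges in $L^2$ to a number that tends to $I$ as $\gamma\to0$. Markov's inequality, applied to the difference, shows that $\mathsf b(S)/\tau\to I/(1-2\varepsilon)$ in probability.

Combine this with (4) and Lemma A.2, and take $\varepsilon$ small. For every open $B$ and $\gamma>0$, with probability tending to one,
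$$\liminf_{N\to\infty}\Pr[Y\in B\mid T]\ge\pi(B)-\gamma.$$
For a set with $\pi(\partial B)=0$, apply this to the interiors of $B$ and $S\setminus B$.

(b) The set $B=\{f\le\eta\}$ is closed, $B^+=B$, and $r\ge1-\eta$ on it. Lemma A.4(i) gives $\mathbb E\,\mathsf b(B)\le C\tau$. By (4), $\mathsf a(S)/\tau\to\infty$ in probability. Lemma A.2 completes the proof. $\square$

### A.3 Tolerant Framework Proofs

**Proof of Theorem 6.1.** Take $\varepsilon=1/4$ and put $\delta=\alpha+\tau$. For large $m$ we have $\delta\le1/4$. Summing over dyadic ranges of $r$ gives
$$J(\delta):=\int_\Xi\frac{d\sigma}{r+\delta}\asymp\begin{cases}\delta^{\kappa-1}&\text{if }\kappa<1,\\ \log(1/\delta)&\text{if }\kappa=1,\\ 1&\text{if }\kappa>1.\end{cases}$$
It follows that
$$R\asymp\frac{\tau}{\delta^\kappa+\tau J(\delta)}\asymp\min\left(\frac\tau{\delta^\kappa},\frac1{J(\delta)}\right).\tag{5}$$
For $\kappa=1$ this uses $0\le\tau\log(\delta/\tau)\le\delta$.

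*Lower bound.* Since $r(y)\asymp r(s)+d$, the set $\{y\in S:r(y)\le x\}$ has volume at most $Cx^{\kappa+1}$. A dyadic sum gives $\int_{\{r\le8\delta\}}\rho/r\le C\delta^\kappa$.

Where $r(y)>8\delta$, Lemma A.4(i) applies and $r(y)\ge(r(s)+\delta)/2$. Therefore
$$\mathbb E\,\mathsf b(S)\le C\big(\delta^\kappa+\tau J(\delta)\big).$$

The open set $B_0=\{f<\eta\}$ has positive $\mu$-measure, and $v_1\le2$ for large $m$. By Lemmas A.3 and A.4(iii), the pair $(A_1,v_1)$ has $\mathsf a(B_0)\ge c\tau$ with probability tending to one, uniformly in $\alpha$. By Markov's inequality, $\mathsf a(B_0)/\mathsf b(S)\ge cR$ with probability at least $1/2$. Lemma A.2 and Fatou's lemma give the lower bound.

*Upper bound.* On $B_1=\{f\le\eta\}=B_1^+$ we have $r\ge1-\eta\ge8\alpha$. Lemma A.4(i) gives $\mathbb E\,\mathsf b(B_1)\le C\tau$. For any choice of regular pair and any $a_0>0$, Lemma A.2 and the reverse Fatou lemma yield
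$$\limsup_{N\to\infty}\Pr[f(Y)\le\eta]\le\Pr[\mathsf a(S)<a_0]+\frac{C\tau}{a_0}.\tag{6}$$
We bound this by each term of the minimum in (5).

*The bound $C\tau/\delta^\kappa$.* Use $A_2=F\cap\{u\le2\delta\}$ and $v_2\equiv2\delta$. This pair is regular, because $\ell$ and $u$ are nonincreasing and are locally constant outside finitely many hyperplanes. Let
$$H=\{(1-d)s:\ r(s)\le c_1\delta,\ \ c_1\delta\le d\le2c_1\delta\},$$
with $0<c_1\le1$ so small that $r\le\delta$ on $H$. Its volume satisfies $|H|\ge c\delta^{\kappa+1}$. By (3), there is $c_2>0$ such that the cube $Q_y=y+[0,c_2\tau]^n$ lies in $S$ for all $y\in H$. Let $\hat y$ be its top corner.

Call $y\in H$ *served* if $Q_y$ contains a test state and
$$Q'_y=\{x\in{\uparrow}\hat y:r(x)>\alpha\}$$
contains none. The first condition gives $u(\hat y)\le\delta+\alpha\le2\delta$, and the second gives $\ell(\hat y)=0$. So $\hat y\in A_2$. The volume $Z$ of the served points thus satisfies $Z\le|A_2|$.

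For $x\in Q'_y$ we have $r(y)-r(x)<\delta-\alpha=\tau$. By (2), $Q'_y$ lies within distance $C\tau$ of $y$. The sets $Q_y$ and $Q'_y$ share at most one point, with $q(Q_y)\ge c/m$ and $q(Q'_y)\le C/m$. Hence $y$ is served with probability at least $c$, and $\mathbb EZ\ge c|H|$.

The Efron–Stein inequality [4, Theorem 3.1] states that a function $Z$ of independent variables $t_1,\dots,t_m$ has $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2$ whenever $Z_j$ does not depend on $t_j$. Let $Z_j$ be the served volume after deleting the test state $t_j$. Then
$$|Z-Z_j|\le\big|\{y\in H:|y-t_j|\le C\tau\}\big|.$$
The right side is at most $C\tau^n$ and has mean at most $C\tau^n|H|$. So $\operatorname{Var}Z\le Cm\tau^{2n}|H|=C\tau^n|H|$. Chebyshev's inequality gives
$$\Pr\big[Z<\tfrac12\mathbb EZ\big]\le\frac{C\tau^n}{\delta^{\kappa+1}}\le\frac{C\tau}{\delta^\kappa}.$$
Outside this event, $\mathsf a(S)\ge cZ/\delta\ge c\delta^\kappa$. Now (6) gives the bound.

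*The bound $C/J(\delta)$.* For $\kappa<1$ this follows from the previous bound, and for $\kappa>1$ it is trivial. Let $\kappa=1$. We may assume that $\log(1/\delta)$ exceeds a large constant, since otherwise the bound is again trivial.

Use the pair $(A_1,v_1)$. On $\mathcal E$,
$$\mathsf a(S)=Z':=\int_\Lambda\psi\rho,\qquad\psi=\mathbf 1_{[\zeta,\infty)^n}/v_1.$$
A point of depth at most $\tau$ lies in $\Lambda$ with probability at least $c$, by (3). At such a point, $v_1(y)\le r(s)+C\sqrt\delta$.

The points of depth at most $\tau$ with $y_i<\zeta$ have volume at most $C\tau\zeta$. Indeed, by (2), they meet each line parallel to a different coordinate axis in length at most $C\tau$. Since $1/v_1\le C/\zeta$, excluding these points costs at most $C\tau$. Thus
$$\mathbb EZ'\ge c\tau J(C\sqrt\delta)-C\tau\ge c\tau\log(1/\delta).$$

Lemma A.3 gives $\operatorname{Var}Z'\le C\tau^{n+1}/\zeta^2\le C\tau^2$. So $\mathsf a(S)\ge c\tau\log(1/\delta)$ except with probability at most $C/\log^2(1/\delta)+C\tau$. Since $\tau\le\delta$, inequality (6) gives the bound $C/\log(1/\delta)$. $\square$
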